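\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\RSS}{RSS}
\DeclareMathOperator{\err}{err}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}

\title{Consistency of the Spike-and-Slab Lasso Posterior\\ at Every Cointegration Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Yang and Shestopaloff (2023) states that a Spike-and-Slab Lasso
posterior finds the rank $r$ of a high dimensional Vector Error Correction Model (VECM)
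when $r$ and the row sparsity $q$ stay bounded. We remove both restrictions. With $p$
series and $T$ observations, the posterior is rank-consistent for every $r\le p$, even
for $r$ exponentially large in $T$, once the smallest non-zero singular value of the
cointegration matrix exceeds a constant times $q\log(pT)/T$. In very high dimensions, a
hierarchical prior attains the exact threshold below which no procedure can find the
rank. We also recover the rank when the non-zero rows of the cointegration matrix are
linearly dependent.
\end{abstract}

\section{Introduction}
Let $Y_0,\dots,Y_T\in\mR^p$ be an observed time series, with coordinates $Y_{t,j}$ and
differences $\Delta Y_t=Y_t-Y_{t-1}$. Put $[p]=\{1,\dots,p\}$ and $\ell=\log(pT)$. For
vectors, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_0$ counts non-zero entries. A
vector is $k$-sparse if this count is at most $k$. For matrices, $\|\cdot\|_\infty$ is the
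largest absolute row sum.

This paper asks when a posterior built on the Spike-and-Slab Lasso (SSL) prior
concentrates on the number of cointegration relationships in $Y$. Our bounds are
non-asymptotic and uniform in that number. They hold under the law of the time series
itself, with no assumption on the sample Gram matrix.

\subsection{VECM and a motivation for growing rank}
We study the one-lag VECM (Engle and Granger 1987; Johansen 1991)
\begin{equation}\label{vecm}
\Delta Y_t=\Pi Y_{t-1}+\varepsilon_t,\qquad \varepsilon_t\sim N(0,\Sigma)\text{ iid},
\qquad r=\rank(\Pi).
\end{equation}
Let $\eta$ be the minimum of $1$ and the smallest non-zero singular value of $\Pi$, with
$\eta=1$ if $\Pi=0$. Let $q$ bound the number of regressors in each equation.

In a large market where each asset is tied to a few others, $q$ is small but $r$ is
comparable to $p$ and may exceed $T$. Yang and Shestopaloff (2023) keep $r$ and $q$ fixed.
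They suggest $\hat r/r\to1$ under $q,r\to\infty$, and general covariance matrices, as
future work. We prove exact recovery of $r$, allowing correlated errors.
\begin{enumerate}
\item If the non-zero rows of $\Pi$ are linearly independent, as in their theorem, then
$\eta\ge Cq\ell/T$ makes the expected posterior probability of a wrong rank $O(1/T)$, for
every $r$ (Theorem~\ref{main}).
\item In the same setting, suppose each non-zero equation has population $R^2$ at least
$\rho$. If $q\to\infty$ and $\log T=o(\log p)$, the posterior succeeds above the threshold
\[
T\log\frac1{1-\rho}=2q\log p,
\]
and every procedure fails below it (Corollary~\ref{sharp}).
\item If the rows are dependent, other summaries of the same posterior recover $r$
(Theorem~\ref{dep}).
\end{enumerate}

\subsection{Literature Review}
We begin with the result being improved, then turn to other work on rank determination and
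to the origins of our tools.

Theorem 8 of Yang and Shestopaloff (2023) concerns the number of rows of a posterior draw
that contain a large entry. Its proof applies the fixed-design results of Ro\v{c}kov\'a and
George (2018) to each row. In \eqref{vecm} the design consists of lagged responses, so we
give a separate argument and do not use that theorem. Two of our hypotheses are absent from
it: a signal well above the scale of the spike, and a rotation of the regressors that is
not estimated from the same data. Theorem~\ref{lower} and Proposition~\ref{qr} show that
neither can be dropped.

For growing dimension, consistent rank selection was proved by Liang and Schienle (2019)
for $p=O(T^{1/4-\epsilon})$, and by Zhang, Robinson and Yao (2019) within
$p=o(T^{1/2})$. Bykhovskaya and Gorin (2022) test for the presence of cointegration when
$p$ is proportional to $T$. Factor methods such as Bai (2004) allow larger $p$, but count a
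bounded number of pervasive trends. Mei and Shi (2024), Gonzalo and Pitarakis (2025) and
Chen, Liao, Mei and Shi (2026) treat a single sparse equation. The last of these proves
oracle properties with cointegrated regressors and $p>T$, and is the closest frequentist
counterpart of Lemma~\ref{conc}. Ghosh, Khare and Michailidis (2021) prove Bayesian
selection consistency for stable autoregressions through a pseudo-likelihood. None of these
results determines an arbitrary cointegration rank when $p>T$.

Comparing prior mass with a lower bound on the marginal likelihood is standard; see Castillo
and van der Vaart (2012). We also use the method of mixtures as in Abbasi-Yadkori, P\'al and
Szepesv\'ari (2011), and a martingale small-ball bound in the spirit of Simchowitz et al.\
(2018). Our threshold has the form found by Reeves, Xu and Zadik (2019) for regression with
iid Gaussian design. The lower bound combines the soft-covering argument of information
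theory (see Cuff 2013) with a series that tracks another while remaining a random walk, as
the price does in Kyle (1985).

\subsection{Organisation}
Section 2 defines the posterior and proves the upper and lower bounds. Section 3 works
through examples, and Section 4 discusses the scope of the results. The appendix contains
the calculations for the prior.

\section{Methodology}

\subsection{SSL distribution on decomposed VECM}
Fix a non-random orthogonal matrix $S$, for instance $S=I_p$. Put $\beta=\Pi S$, with rows
$\beta_j$, and let $B\in\mR^{p\times T}$ have columns $B_t=S^\top Y_{t-1}$. Define the row
vectors $A^j=(\Delta Y_{t,j})_{t\in[T]}$ and $\varepsilon^j=(\varepsilon_{t,j})_{t\in[T]}$,
so that $A^j=\beta_jB+\varepsilon^j$. For a row vector $b$ and a variance $s>0$, write
\[
\RSS_j(b)=\|A^j-bB\|^2,\qquad L_j(b,s)=s^{-T/2}\exp\{-\RSS_j(b)/(2s)\}.
\]

\begin{defn}[SSL prior]
Let $\psi_k(x)=\frac{\lambda_k}2e^{-\lambda_k|x|}$ for $k=0,1$. Let $g$ be a fixed
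continuous positive probability density on $(0,\infty)$. The prior $\pi$ on $(U,b,s)$ is as
follows. Given $\theta$, each $i\in[p]$ belongs to $U$ independently with probability
$\theta$. Given $U$, the $b_i$ are independent, with density $\psi_1$ for $i\in U$ and
$\psi_0$ otherwise. Independently, $s\sim g$. We allow two choices of $\theta$:
\begin{align*}
\text{fixed:}\quad&\theta=(pT)^{-a}, &&a\ge2;\\
\text{hierarchical:}\quad&\theta\sim\mathrm{Beta}\big((pT)^{-1},(pT)^a\big), &&a\ge1.
\end{align*}
In both cases $\bar\theta$ denotes the prior mean of $\theta$.
\end{defn}

\begin{defn}[Posterior]
Given the data $D$, the posterior $\mP_{\cdot|D}$ draws the triples
$(U_j,\hat\beta_j,s_j)$, $j\in[p]$, independently, with laws proportional to $L_j\,d\pi$.
The matrix with rows $\hat\beta_j$ is written $\hat\beta$.
\end{defn}

As in Yang and Shestopaloff (2023), the working likelihood has diagonal covariance, though
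the true $\Sigma$ need not be diagonal. We use one indicator per entry, in agreement with
their penalty and EM updates. We take a proper prior on the variances, and we do not centre
or rescale the data.

\subsection{Asymptotic Analysis}

\begin{defn}[Generalised rank, after Yang and Shestopaloff 2023]
The intersection line is
$\delta=(\lambda_0-\lambda_1)^{-1}\log\{(1-\bar\theta)\lambda_0/(\bar\theta\lambda_1)\}$.
A row of $\hat\beta$ is \emph{counted} if one of its entries exceeds $\delta$ in absolute
value. The generalised rank $\tilde r$ is the number of counted rows.
\end{defn}

For any rank summary $\hat r$, write $\err(\hat r)=\mE[\mP_{\cdot|D}(\hat r\ne r)]$, with the
expectation taken under \eqref{vecm}.

\begin{ass}\label{ass}
For a constant $K\ge2$, an integer $1\le q\le T$, and all $i,j,t$:
\begin{enumerate}
\item[(A1)] $\Sigma\succeq I_p/K$ and $\sigma_j^2:=\Sigma_{jj}\le K$.
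\item[(A2)] $\|\beta_j\|_0\le q$ and $\|\beta_j\|\le K$.
\item[(A3)] $Y_0$ is Gaussian (possibly constant) and independent of the errors, and
$\mE B_{t,i}^2\le T^4$.
\item[(A4)] $\ell\le T/25$, \ $a\le K$, \ $\lambda_0\ge pT^7$ and $T^{-1}\le\lambda_1\le1$.
\end{enumerate}
\end{ass}

Assumption~\ref{ass} is in force throughout Section 2. It places no bound on $r$ or on the
largest eigenvalue of $\Sigma$. The positive constants $C$ (large) and $c$ (small) depend
only on $K$ and $g$. Our upper bounds have the form $C/T$, so in the lemmas and proofs we
take $T$ larger than such a constant. Define
\[
\Gamma=(aq+1)\log p+(a+12)q\log T\ \le\ (K+13)q\ell .
\]
Appendix~\ref{prior} shows that, for all $V\subset[p]$ and $k\ge1$,
\begin{gather}
p\delta\le T^{-5},\qquad \pi\big(\max_i|b_i|>\delta\big)\le\frac2{pT^2},\qquad
\pi\Big(\sum_{i\notin U}|b_i|>T^{-5}\,\Big|\,U\Big)\le pe^{-T^2},\label{p1}\\
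\pi(U=\emptyset)\ge\frac12,\qquad \pi(U=V)\ge\frac{\{2(pT)^a\}^{-|V|}}{2pT},\qquad
\pi(|U|\ge k)\le e^{-(a-1)k\ell}.\label{p2}
\end{gather}

Put $x_j=\|\varepsilon^j\|^2/(T\sigma_j^2)$. Let $\cE$ be the event that $|B_{t,i}|\le T^3$
and $\frac T2(x_j-1-\log x_j)\le2\ell$ for all $t,i,j$. Gaussian and chi-squared Chernoff
bounds give
\[
\mP(\cE^c)\le2pTe^{-(T-1)^2/2}+2pe^{-2\ell}\le C/T.
\]
Since $4\ell/T\le0.16$, on $\cE$ we have
\begin{equation}\label{good}
\tfrac12\le x_j\le2,\qquad |x_j-1|\le6\sqrt{\ell/T},\qquad
\|bB\|\le T^{7/2}\|b\|_1\ \text{ for all }b.
\end{equation}
Call $b$ \emph{negligible} if $\|b\|_1\le2T^{-5}$. On $\cE$, such a vector has
$\|bB\|\le2T^{-3/2}$.

\begin{lem}[Likelihood ratios]\label{lr}
Let $\Lambda_j(b,s)=L_j(b,s)/L_j(\beta_j,\sigma_j^2)$ and $M_j=\int\Lambda_j\,d\pi$.
\begin{enumerate}
\item[(a)] $\mE\Lambda_j(b,s)=1$ for every fixed $(b,s)$.
\item[(b)] On $\cE$, $M_j\ge e^{-\Gamma}\Lambda_j(b^*,\sigma_j^2)$ for every $q$-sparse $b^*$
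with $\|b^*\|\le K$ and $\RSS_j(b^*)\le\|\varepsilon^j\|^2$. In particular
$M_j\ge e^{-\Gamma}$. If $\beta_j=0$, then also $M_j\ge c/T$.
\item[(c)] On $\cE$, if $\RSS_j(b')\ge(1+x)\|\varepsilon^j\|^2$ with $x\ge0$, and $b-b'$ is
negligible, then $\sup_s\Lambda_j(b,s)\le e^{3\ell}(1+x)^{-T/2}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Given $Y_0,\dots,Y_{t-1}$, the variable $\Delta Y_{t,j}$ is $N(\beta_jB_t,\sigma_j^2)$,
whatever the off-diagonal entries of $\Sigma$. Thus $\Lambda_j$ is a product of successive
density ratios, each with conditional mean one.

(b) Consider the set of parameters on which $U$ is the support of $b^*$ and
\[
\max_{i\in U}|b_i-b_i^*|\le T^{-6},\qquad \sum_{i\notin U}|b_i|\le T^{-5},\qquad
\sigma_j^2\le s\le(1+1/T)\sigma_j^2 .
\]
There $b-b^*$ is negligible. As $\RSS_j(b^*)\le2KT$, we get $\RSS_j(b)\le\RSS_j(b^*)+1/K$,
and hence $L_j(b,s)\ge e^{-1}L_j(b^*,\sigma_j^2)$. The prior mass of this set is at least
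\begin{equation}\label{mass}
\frac cT\,\pi(U=\operatorname{supp}b^*)
\prod_{i\in\operatorname{supp}b^*}\lambda_1T^{-6}e^{-\lambda_1|b_i^*|-1}.
\end{equation}
Each factor of the product is at least $T^{-8}$. By \eqref{p2}, the mass is at least
$cp^{-1}T^{-2}\{2(pT)^aT^8\}^{-q}\ge e^{1-\Gamma}$. For $b^*=0$ it is at least $c/T$. The
last two claims follow by taking $b^*=\beta_j$.

(c) Maximising over $s$ gives
\[
\sup_s\Lambda_j(b,s)=\big\{\RSS_j(b)/\|\varepsilon^j\|^2\big\}^{-T/2}
\exp\{\tfrac T2(x_j-1-\log x_j)\}.
\]
The second factor is at most $e^{2\ell}$. Since $\RSS_j(b')\ge T/(2K)$, we have
$\RSS_j(b)\ge(1-CT^{-2})\RSS_j(b')$. Finally, $(1-CT^{-2})^{-T/2}\le e^\ell$.
\end{proof}

The next lemma bounds the error correction term from below. Part (a) alone would give a sum
of squares of order $T\eta^2$. Part (b) raises this to $T\eta$, because slow correction lets
the deviations from equilibrium become large. Let $P$ be the orthogonal projection onto the
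column space of $\Pi$.

\begin{lem}[Size of the error correction term]\label{exc}
For fixed row vectors $b$ and $w$:
\begin{enumerate}
\item[(a)] $\mP\big(\|bB\|^2<T\|b\|^2/(4K)\big)\le e^{-T/4}$.
\item[(b)] If $T\eta\ge4$, then
$\mP\big(\|w\beta B\|^2<T\eta\|wP\|^2/(64K)\big)\le e^{-T\eta/128}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Take $\|b\|=1$. For $t\ge2$, given $Y_0,\dots,Y_{t-2}$, the variable $bB_t$ is Gaussian
with variance at least $1/K$. So $\exp\{-K(bB_t)^2\}$ has conditional mean at most
$3^{-1/2}$. Markov's inequality bounds the probability by
$e^{T/4}3^{-(T-1)/2}\le e^{-T/4}$.

(b) We use a Cram\'er--Rao type argument. Assume $wP\ne0$ and condition on $Y_0$. The vector
$z=(w\Pi Y_t)_{t=1}^{T-1}$ consists of entries of $w\beta B$. It is an affine function of
$(\varepsilon_1,\dots,\varepsilon_{T-1})$; call the linear part $F$.

Let $v=Pw^\top/\|wP\|^2$, so that $wv=1$. Choose $u$ with $\Pi u=v$ and
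$\|u\|\le\|v\|/\eta$. For $h\in\mR^{T-1}$, set $h_0=h_T=0$ and define
\[
(Hh)_t=u(h_t-h_{t-1})-vh_{t-1},\qquad t\in[T-1].
\]
By \eqref{vecm}, adding $Hh$ to the errors adds $uh_t$ to $Y_t$, and so adds $h_t$ to $z_t$.
Thus $FH=I$. Since $H(H^\top H)^{-1}H^\top$ is an orthogonal projection,
\[
\operatorname{Cov}(z)\succeq K^{-1}FF^\top\succeq K^{-1}FH(H^\top H)^{-1}H^\top F^\top
=K^{-1}(H^\top H)^{-1}.
\]
The form $\sum_{t=1}^T(h_t-h_{t-1})^2$ is diagonalised by the discrete sines, and its $k$-th
smallest eigenvalue is at most $(4k/T)^2$. It is therefore at most $\eta^2\|h\|^2$ on a
subspace of dimension $d=\lfloor T\eta/4\rfloor\ge T\eta/8$. On that subspace
$\|Hh\|\le2\|v\|\|h\|$. Hence $\operatorname{Cov}(z)$ has $d$ eigenvalues of size at least
$\|wP\|^2/(4K)$.

Whatever the mean of $z$, it follows that $\|z\|^2$ stochastically dominates
$\|wP\|^2\chi^2_d/(4K)$. The claim follows from $\mP(\chi^2_d<d/2)\le e^{-d/16}$.
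\end{proof}

Let $J=\{j:\beta_j\ne0\}$, and let $R_j^2=1-T\sigma_j^2/\mE\|A^j\|^2$ be the population
$R^2$ of equation $j$. For exact constants we use a quantitative form of $Y\sim I(1)$:
\begin{equation}\label{I1}
\mE\langle h,A^j\rangle^2\le K\|h\|^2\qquad\text{for all }h\in\mR^T\text{ and }j\in J.
\end{equation}
This holds for a suitable $K$ when the differenced series are centred and stationary, with
uniformly bounded spectral densities.

\begin{thm}[Rank consistency at every rank]\label{main}
Suppose the non-zero rows of $\Pi$ are linearly independent, with any $r\in\{0,\dots,p\}$.
Then $\err(\tilde r)\le C/T$ under either of the following conditions.
\begin{enumerate}
\item[(a)] For every $j\in J$, \ $\max\{\eta,\|\beta_j\|^2\}\ge Cq\ell/T$.
\item[(b)] Condition \eqref{I1} holds and, for some $\epsilon>0$ and every $j\in J$,
\[
\frac T2\log\frac1{1-R_j^2}\ge(1+\epsilon)\Gamma+C_\epsilon\ell ,
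\]
where $C_\epsilon$ is a constant depending only on $K$ and $\epsilon$.
\end{enumerate}
\end{thm}

\begin{proof}
As $|J|=r$, it suffices to show that the counted rows are exactly those in $J$.

Let $j\notin J$. On $\cE$, Lemma~\ref{lr}(b) bounds the posterior probability that row $j$
is counted by $CT\int_{\max_i|b_i|>\delta}\Lambda_j\,d\pi$. By Lemma~\ref{lr}(a) and
\eqref{p1}, this has mean at most $C/(pT)$. The zero rows therefore contribute at most $C/T$.

Now let $j\in J$. A row that is not counted is negligible, by \eqref{p1}. Suppose that $\cE$
holds and that, for some $x\ge0$,
\begin{equation}\label{goal}
\RSS_j(0)\ge(1+x)\|\varepsilon^j\|^2,\qquad \tfrac T2\log(1+x)\ge\Gamma+5\ell .
\end{equation}
By Lemma~\ref{lr}(b) and (c), row $j$ is then missed with posterior probability at most
$e^{-2\ell}$. Since $pe^{-2\ell}\le1/T$, it remains to prove \eqref{goal} on $\cE$, outside
an event of probability $2e^{-2\ell}$.

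Write $V=\|\beta_jB\|^2$ and fix $\kappa\in(0,1)$. By Lemma~\ref{lr}(a) and Markov's
inequality, $\Lambda_j((1-\kappa)\beta_j,\sigma_j^2)\le e^{2\ell}$ with probability at least
$1-e^{-2\ell}$. This inequality says that
$2\langle\beta_jB,\varepsilon^j\rangle\ge-\kappa V-4\sigma_j^2\ell/\kappa$, whence
\begin{equation}\label{gain}
\RSS_j(0)-\|\varepsilon^j\|^2\ge(1-\kappa)V-4\sigma_j^2\ell/\kappa .
\end{equation}
\begin{enumerate}
\item Under (a), put $\eta_j=\max\{\eta,\|\beta_j\|^2\}\le K^2$. By independence of the
rows, the column space of $\Pi$ contains the $j$-th coordinate vector. If $\eta_j=\eta$,
apply Lemma~\ref{exc}(b) to that vector; otherwise apply Lemma~\ref{exc}(a) to $\beta_j$. In
both cases $V\ge T\eta_j/(64K)$ with probability at least $1-e^{-2\ell}$. For $\kappa=1/2$,
the right side of \eqref{gain} is then at least $V/4$. As $\|\varepsilon^j\|^2\le2KT$, we may
take $x=\eta_j/(512K^2)\le1$. Then $\frac T2\log(1+x)\ge Tx/4\ge\Gamma+5\ell$ for $C$ large.

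\item Under (b), define $\kappa$ by $1-4\kappa=1/(1+\epsilon)$, and put
$y=\mE V/(T\sigma_j^2)$. Then $1+y=1/(1-R_j^2)$, which is at most $K^2$ by \eqref{I1}. The
hypothesis thus gives both $Ty\ge2C_\epsilon\ell$ and $T\log K\ge C_\epsilon\ell$. The
Gaussian vector $\beta_jB=A^j-\varepsilon^j$ has covariance at most $4KI$. By the Gaussian
Poincar\'e and concentration inequalities, $\sqrt V\ge\sqrt{\mE V}-6\sqrt{K\ell}$ with
probability at least $1-e^{-2\ell}$. For $C_\epsilon$ large, these facts and \eqref{good}
yield
\[
V\ge(1-\kappa)\mE V,\qquad 4\sigma_j^2\ell/\kappa\le\kappa\,\mE V,\qquad x_j\le1+\kappa .
\]
By \eqref{gain} we may take $x=(1-4\kappa)y$. Concavity gives
$\log(1+x)\ge(1+\epsilon)^{-1}\log(1+y)$, so \eqref{goal} holds once
$C_\epsilon\ge5(1+\epsilon)$.\qedhere
\end{enumerate}
\end{proof}

Neither the prior nor $\tilde r$ depends on $r$, $q$, $\eta$ or $\Sigma$. Part (a) also holds
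for the range $\sqrt T/p\le\lambda_1\le4\sqrt{T\log p}$ of Yang and Shestopaloff (2023).
Indeed, \eqref{p1} remains true, and \eqref{mass} with $b^*=\beta_j$ shows that $\Gamma$
grows by at most $q\ell+4\sqrt{q\ell\,T\eta_j}$. For $C$ large, $Tx/4$ absorbs this increase.

\subsection{Linearly dependent rows}
When several series adjust to the same equilibrium, the number of non-zero rows exceeds $r$.
We then need other summaries of the posterior. For $G\subset[p]$, a subscript $G$ on a matrix
selects the rows in $G$.

\begin{defn}[Block rank and spectral rank]
An $m$-partition is a partition of $[p]$ into sets of size at most $m$. Let $m(\Pi)$ be the
least $m$ for which some $m$-partition satisfies $\sum_G\rank(\Pi_G)=r$. Let $N_G$ be the
number of singular values of $\hat\beta_GB$ that exceed $\tau$. The \emph{block rank} is
\[
\tilde r_{m,\tau}=\min_{m\text{-partitions}}\ \sum_GN_G .
\]
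The \emph{spectral rank} $\tilde r^{\,\mathrm{sp}}_\zeta$ is the number of eigenvalues of
$\hat\beta$ with modulus above $\zeta$, counted with algebraic multiplicity.
\end{defn}

Theorem~\ref{main} treats the case $m(\Pi)=1$. The partition attaining $m(\Pi)$ is not
assumed known. We will use a standard net: there are at most $(3pT^6)^k\le e^{7k\ell}$ unit
vectors such that every $k$-sparse unit vector differs from one of them by a $k$-sparse
vector of norm at most $T^{-6}$.

\begin{lem}[Posterior concentration]\label{conc}
Let $a\ge1+1/K$ and $q\ell\le cT$. With expected posterior probability at least $1-C/T$,
\[
\max_j\|(\hat\beta_j-\beta_j)B\|\le C\sqrt{q\ell}\qquad\text{and}\qquad
\|\hat\beta-\beta\|_\infty\le Cq\sqrt{\ell/T}.
\]
\end{lem}

\begin{proof}
Put $k_0=\lceil K(K+15)\rceil q$ and $k=k_0+q$. By \eqref{p1} and \eqref{p2}, the set where
$|U|\ge k_0$ or $\sum_{i\notin U}|b_i|>T^{-5}$ has prior mass at most $2e^{-\Gamma-2\ell}$.
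By Lemma~\ref{lr}(a) and (b), its expected posterior mass on $\cE$ is at most $2e^{-2\ell}$
for each row. Outside this set, $b-\beta_j$ is the sum of a $k$-sparse vector $u$ and a
negligible vector.

Apply Lemma~\ref{exc}(a) to the net. The failure probability is at most
$e^{7k\ell-T/4}\le e^{-T/8}$, and by \eqref{good} the approximation error is at most
$T^{-2}$. So on $\cE$ we may assume
\begin{equation}\label{re}
\|uB\|^2\ge T\|u\|^2/(5K)\qquad\text{for all $k$-sparse }u .
\end{equation}

For $G\subset[p]$ with $1\le|G|\le k$, put $\Omega=I+B_GB_G^\top$ and
$\xi=B_G(\varepsilon^j)^\top$. Integrate Lemma~\ref{lr}(a) at $(\beta_j+u,\sigma_j^2)$ over
$u\sim N(0,\sigma_j^2I)$ supported on $G$. This gives
\[
\mE\big[(\det\Omega)^{-1/2}\exp\{\xi^\top\Omega^{-1}\xi/(2\sigma_j^2)\}\big]=1 .
\]
There are at most $p^{k+1}$ pairs $(G,j)$. So with probability at least $1-1/T$, the bracket
is at most $e^{(k+2)\ell}$ for all of them. On $\cE$, Hadamard's inequality gives
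$\log\det\Omega\le8k\ell$, and hence $\xi^\top\Omega^{-1}\xi\le11Kk\ell$. By Cauchy--Schwarz
and \eqref{re},
\[
\langle uB,\varepsilon^j\rangle^2\le11Kk\ell\,(\|u\|^2+\|uB\|^2)\le22Kk\ell\,\|uB\|^2
\]
for all $j$ and all $k$-sparse $u$.

Let $C_1=352Kk/q$. If $\|uB\|^2\ge C_1q\ell$, then
$|\langle uB,\varepsilon^j\rangle|\le\|uB\|^2/4$. Therefore
$\RSS_j(\beta_j+u)\ge(1+x)\|\varepsilon^j\|^2$ with $x=C_1q\ell/(4KT)\le1$. By
Lemma~\ref{lr}(b) and (c), such draws have posterior mass at most
$\exp\{\Gamma+3\ell-C_1q\ell/(16K)\}\le e^{-2\ell}$.

The remaining draws satisfy $\|uB\|^2<C_1q\ell$, and then \eqref{re} gives
$\|u\|_1\le\sqrt k\|u\|\le Cq\sqrt{\ell/T}$. Adding the negligible part and summing the
exceptional masses over $j$ completes the proof.
\end{proof}

An $I(1)$ system satisfies $\rank(\Pi^2)=\rank(\Pi)$, so $\mR^p$ is the direct sum of the
column space and the kernel of $\Pi$. In that case, let $\Pi^\#$ invert $\Pi$ on its column
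space and vanish on its kernel. Let $\Xi=I-\Pi\Pi^\#$ be the long-run impact matrix.

\begin{thm}[Rank consistency with dependent rows]\label{dep}
Let $a\ge1+1/K$, and let $r\in\{0,\dots,p\}$ be arbitrary.
\begin{enumerate}
\item[(a)] If $m(\Pi)\le m$ and $C\sqrt{mq\ell}\le\tau\le c\sqrt{T\eta/m}$, then
$\err(\tilde r_{m,\tau})\le C/T$.
\item[(b)] Let $S=I_p$, $\rank(\Pi^2)=r$ and $\|\Xi\|_\infty\le K$, with no restriction on
$m(\Pi)$. If $Cq\sqrt{\ell/T}\le\zeta\le1$ and $2\zeta\|\Pi^\#\|_\infty\le1$, then
$\err(\tilde r^{\,\mathrm{sp}}_\zeta)\le C/T$.
\end{enumerate}
\end{thm}

\begin{proof}
Either hypothesis makes $q\ell/T$ small enough for Lemma~\ref{conc}, so we may assume the
conclusions of that lemma.

(a) For $|G|\le m$, the operator norm of $(\hat\beta_G-\beta_G)B$ is at most $\tau$. By
Weyl's inequality, $N_G\le\rank(\Pi_G)$. Taking a partition $\mathcal G_0$ that attains
$m(\Pi)$ gives $\tilde r_{m,\tau}\le r$.

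For the reverse inequality, note that $T\eta\ge(C/c)^2m^2q\ell$. Apply Lemma~\ref{exc}(b) to
the net with $k=m$, and use (A2) and \eqref{good} for the approximation error. On $\cE$,
outside an event of probability $e^{7m\ell-T\eta/128}\le1/T$,
\begin{equation}\label{unif}
\|w\beta B\|\ge\sqrt{T\eta/(64K)}\,\|wP\|-1\qquad\text{for all $m$-sparse unit vectors }w .
\end{equation}
The column space of $\Pi$ lies in the direct sum of the column spaces of the $\Pi_{G'}$,
$G'\in\mathcal G_0$. The dimensions agree, so the two spaces are equal, and $P$ is block
diagonal along $\mathcal G_0$.

Take any $m$-partition $\mathcal G$, and let $w^G$ be $w$ with the entries outside $G$ set to
zero. Each $G'\in\mathcal G_0$ meets at most $m$ sets of $\mathcal G$. Cauchy--Schwarz then
gives the pinching inequality
\[
\sum_{G\in\mathcal G}\|w^GP\|^2
=\sum_{G'\in\mathcal G_0}\sum_{G\in\mathcal G}\|w^{G\cap G'}P\|^2
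\ge\frac1m\sum_{G'\in\mathcal G_0}\|w^{G'}P\|^2=\frac{\|wP\|^2}m
\]
for every $w$. So the principal submatrices $P_{GG}$, $G\in\mathcal G$, together have at
least $r$ eigenvalues of size at least $1/m$. Fix $G$, and let $w$ be a unit vector in the
span of the corresponding eigenvectors of $P_{GG}$, padded with zeros. Then
$\|wP\|^2\ge1/m$, and \eqref{unif} gives $\|w\beta B\|>2\tau$ for $c$ small. Thus
$\|w\hat\beta B\|>\tau$. By the min-max principle, $\sum_GN_G\ge r$.

(b) The matrix $\Pi$ has $r$ non-zero eigenvalues. Their reciprocals are eigenvalues of
$\Pi^\#$, so each has modulus at least $2\zeta$. For complex $z$ with $|z|=\zeta$,
\[
(zI-\Pi)^{-1}=z^{-1}\Xi-\sum_{k\ge0}z^k(\Pi^\#)^{k+1},\qquad
\|(zI-\Pi)^{-1}\|_\infty\le\frac{K+1}\zeta .
\]
Lemma~\ref{conc} gives $\|\hat\beta-\Pi\|_\infty<\zeta/(K+1)$. Hence no matrix on the segment
from $\Pi$ to $\hat\beta$ has an eigenvalue on the circle $|z|=\zeta$. By continuity, the
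number of eigenvalues outside the circle equals $r$ along the whole segment.
\end{proof}

In part (a), a valid $\tau$ exists as soon as $\eta$ exceeds a constant times $m^2q\ell/T$.
For bounded $m$, dependence among the rows thus costs only a constant factor.

\subsection{Lower bound and exact threshold}
Take $S=I_p$ and $1/T\le\rho\le1-1/K$. Let $\mathcal C(\rho)$ be the class of systems that
satisfy (A1)--(A3) and \eqref{I1}, have $m(\Pi)=1$, and have $R_j^2\ge\rho$ for all $j\in J$.

\begin{thm}[Lower bound]\label{lower}
Let $2\le q\le p/4$, $1\le r\le p/2$ and $0<\kappa\le1$. Put
\[
k=q-1,\qquad n=p-r-1,\qquad \iota=\frac T2\log\frac1{1-\rho},\qquad
\omega=k\Big(\frac kn\Big)^{\kappa}e^{\kappa(1+\kappa)\iota/k}.
\]
Every rank estimator, randomised or not, errs with probability at least
$\frac12-\sqrt{(e^\omega-1)/2}$ at some member of $\mathcal C(\rho)$ that has $\eta\ge\rho$
and rank $r-1$ or $r$.
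\end{thm}

\begin{proof}
\emph{Construction.} Call $X$ a \emph{driver} if it is a random walk with $N(0,1)$ increments
and an independent start $X_0\sim N(0,1/\rho)$. Say that $Z$ \emph{tracks} $X$ if $Z_0=0$ and
\[
\Delta Z_t=\rho(X_{t-1}-Z_{t-1})+e_t ,
\]
where the $e_t\sim N(0,1-\rho)$ are iid and independent of everything else. The gap
$d_t=X_t-Z_t$ satisfies $d_t=(1-\rho)d_{t-1}+\Delta X_t-e_t$.

Suppose that $d_{t-1}$ has variance $1/\rho$ and is independent of $Z_0,\dots,Z_{t-1}$, as is
true for $t=1$. Then $\Delta Z_t$ is $N(0,1)$ and independent of $Z_0,\dots,Z_{t-1}$.
Moreover,
\[
\operatorname{Var}(d_t)=\frac{(1-\rho)^2}\rho+2-\rho=\frac1\rho,\qquad
\operatorname{Cov}(d_t,\Delta Z_t)=(1-\rho)-(1-\rho)=0 .
\]
By induction, $Z$ on its own is exactly a standard Gaussian random walk.

Let series $1,\dots,n+1$ be independent drivers, and let the next $r-1$ series track series
$n+1$. Call the last series $Z$. Under the law $Q$, it is an independent standard random walk
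started at $0$. Under $Q_U$, where $U\subset[n]$ and $|U|=k$, it tracks the driver
$X_t=k^{-1/2}\sum_{i\in U}Y_{t,i}$.

The ranks under $Q$ and $Q_U$ are $r-1$ and $r$. Every differenced series is standard white
noise, and every tracking equation has $R_j^2=\rho$. The non-zero rows of $\Pi$ contain the
square block $-\rho I$, so they are independent and $\eta\ge\rho$. Conditions (A1)--(A3) are
immediate. Thus all these systems lie in $\mathcal C(\rho)$.

\emph{Partial likelihood ratios.} Let $V\subset[n]$ with $|V|\le k$. Let $\mathcal L_V$ be the
conditional density of $Z$ given the drivers in $V$, under any $Q_U$ with $U\supset V$,
divided by the marginal density of $Z$. Then $\mathcal L_\emptyset=1$ and
$\mathcal L_U=dQ_U/dQ$.

Let $c_1,\dots,c_T$ be the canonical correlations of $(X_0,\dots,X_{T-1})$ and
$(Z_1,\dots,Z_T)$ under $Q_U$. The maps from $e$ to $Z$ (given $X$) and from $\Delta Z$ to $Z$
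have determinant one, so
\[
\prod_t(1-c_t^2)=\frac{\det\operatorname{Cov}(Z\mid X)}{\det\operatorname{Cov}(Z)}
=(1-\rho)^T=e^{-2\iota}.
\]
For $\emptyset\ne V\subset U$, put $x=|V|/k$. The drivers in $V$ affect $Z$ only through their
sum, whose canonical correlations with $Z$ are $\sqrt x\,c_t$. For a standard normal pair with
correlation $\varrho$, the logarithm of the joint density over the product of the marginals
is distributed as $-\frac12\log(1-\varrho^2)+\frac\varrho2(N_1^2-N_2^2)$, with $N_1,N_2$ iid
$N(0,1)$. Using $1-yc_t^2\ge(1-c_t^2)^y$ for $y\in[0,1]$, we obtain
\begin{equation}\label{mom}
\mE_{Q_U}\mathcal L_V^\kappa=\prod_t(1-xc_t^2)^{-\kappa/2}(1-\kappa^2xc_t^2)^{-1/2}
\le e^{\kappa(1+\kappa)x\iota}.
\end{equation}

\emph{Comparison of the laws.} Let $\bar Q$ and $\bar{\mathcal L}$ be the averages of $Q_{U'}$
and $\mathcal L_{U'}$ over all $U'\subset[n]$ of size $k$. Under $Q_U$, given $Z$ and the
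drivers in $U$, the mean of $\mathcal L_{U'}$ is $\mathcal L_{U\cap U'}$. The fraction of sets
$U'$ that contain $V$ is at most $(k/n)^{|V|}$. So the conditional mean of
$\bar{\mathcal L}$ is at most $1+W$, where
\[
W=\sum_{\emptyset\ne V\subset U}(k/n)^{|V|}\mathcal L_V .
\]
Subadditivity of $y\mapsto y^\kappa$ and \eqref{mom} give
$\mE_{Q_U}W^\kappa\le(1+\omega/k)^k-1\le e^\omega-1$. By symmetry in $U$ and Jensen's
inequality, the Hellinger affinity satisfies
\[
\int\sqrt{d\bar Q\,dQ}=\mE_{Q_U}\bar{\mathcal L}^{-1/2}\ge\mE_{Q_U}(1+W)^{-1/2}
\ge1-\mE_{Q_U}W^\kappa\ge2-e^\omega .
\]
Hence the total variation distance between $\bar Q$ and $Q$ is at most
$\sqrt{2(e^\omega-1)}$. The error probabilities under $Q$ and $\bar Q$ sum to at least one
minus this distance, which proves the theorem.
\end{proof}

Take $\kappa=1$, $q\le p^{1/3}$ and $\rho\le\min\{\frac12,q\log p/(24T)\}$. Then
$\iota\le T\rho\le k\log p/12$ and $\omega=O(p^{-1/6})$. So for $2\le q\le p^{1/3}$ and
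$\log T=O(\log p)$, the order $q\ell/T$ required of $\eta$ cannot be improved. This applies
to Theorem~\ref{main}(a), and to Theorem~\ref{dep}(a) with bounded $m$. In higher dimensions
we can match the constant as well.

\begin{cor}[Exact threshold]\label{sharp}
Let $q\to\infty$ and $\log T=o(\log p)$, and fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] If $T\log\frac1{1-\rho}\ge(2+\epsilon)q\log p$, then the hierarchical prior with
$a=1$ gives $\sup_{\mathcal C(\rho)}\err(\tilde r)\to0$. The supremum includes all ranks.
\item[(b)] If $T\log\frac1{1-\rho}\le(2-\epsilon)q\log p$, then every estimator has maximal
error probability at least $\frac12-o(1)$ over $\mathcal C(\rho)$. This remains true if the
rank is known to be $r-1$ or $r$, for any sequence $1\le r\le p/2$.
\end{enumerate}
\end{cor}

\begin{proof}
For $a=1$ we have $\Gamma=(1+o(1))q\log p$ and $\ell=o(q\log p)$. So (a) follows from
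Theorem~\ref{main}(b), applied with $\epsilon/4$. For (b), take $\kappa=\epsilon/4$ in
Theorem~\ref{lower}. Eventually $\iota\le(1-\kappa)k\log p$. Since $k\le T$, we get
$\log\omega\le2\log T-\kappa^3\log p+O(1)\to-\infty$.
\end{proof}

\section{Examples}

\subsection{Systems of large rank}
In the following examples $S=\Sigma=I_p$ and $Y_0=0$. In each of them, every row of every
power of $I+\Pi$ has norm at most one. Hence $\mE Y_{t,j}^2\le t$, and (A3) holds.

\emph{A chain.} The simulation design of Yang and Shestopaloff (2023) has
$Y_{t,j}=Y_{t-1,j+1}+\varepsilon_{t,j}$ for $j\le r$, and random walks for $j>r$. Here $q=2$,
and the non-zero rows are independent with $\|\beta_j\|^2=2$. Theorem~\ref{main}(a) applies to
every $r\le p-1$ as soon as $\log(pT)\le cT$. Their feasibility condition $T>pr$ is not
needed.

\emph{Pairs.} Let $\Pi$ have $r$ diagonal blocks
$\frac\eta2\left(\begin{smallmatrix}-1&1\\1&-1\end{smallmatrix}\right)$ and zeros elsewhere,
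up to an unknown ordering of the series. There are $2r$ non-zero rows, and $m(\Pi)=2$. The
block rank recovers $r$ once $\eta\ge C\ell/T$.

\emph{A network.} Let $\Pi=\Phi-I$, where $\Phi$ is a stochastic matrix with $q$-sparse rows
and convergent powers. Then $\Xi=\lim_t\Phi^t$ has $\|\Xi\|_\infty=1$, and
$\Pi^\#=-\sum_{t\ge0}(\Phi^t-\Xi)$. The value $m(\Pi)$ can be as large as $p$. If the
associated Markov chain mixes in time $O(\log p)$, the spectral rank recovers $r$ once
$q^2\ell^3\le cT$.

\subsection{An estimated rotation}
Yang and Shestopaloff (2023) take $S=\tilde S$, where $\tilde\Pi^\top=\tilde S\tilde R$ is the
QR decomposition of the transposed least squares estimate from the same data. The next result
explains why we fix $S$.

\begin{prop}\label{qr}
Let $\Pi=0$, $\Sigma=I_p$, $Y_0=0$, $p\le T/2$ and $p/\log T\to\infty$, and assume (A4). With
$S=\tilde S$, we have $\err(\tilde r)\to1$.
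\end{prop}

\begin{proof}
Take $q=1$ and, without loss of generality, $K\ge12$. Since $|B_{t,i}|\le\|Y_{t-1}\|$, we
still have $\mP(\cE)\to1$. Parts (b) and (c) of Lemma~\ref{lr} are deterministic on $\cE$, so
they remain valid.

The first row $b^*$ of $\tilde\Pi\tilde S=\tilde R^\top$ is $1$-sparse, and $b^*B$ is the least
squares fit of $\varepsilon^1$ on all lagged levels. The other $p-1$ series are independent of
$\varepsilon^1$. Thus $\|\varepsilon^1\|^2-\RSS_1(b^*)$ is at least a $\chi^2_{p-1}$ variable,
and it exceeds $p/2$ with probability tending to one.

Differencing has norm at most $2$, so the smallest singular value of $B$ is at least half that
of the standard Gaussian matrix $[\varepsilon_1,\dots,\varepsilon_{T-1}]$. The latter is below
$\sqrt{T-1}-\sqrt p-y$ with probability at most $e^{-y^2/2}$ (Davidson and Szarek 2001). Hence
$\|b^*\|\le8\|\varepsilon^1\|/\sqrt T\le12$ with probability tending to one.

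On these events, Lemma~\ref{lr}(b) gives $M_1\ge e^{p/4-\Gamma}$. By Lemma~\ref{lr}(c) with
$b'=0$ and $x=0$, the posterior probability that row $1$ is not counted is at most
$e^{\Gamma+3\ell-p/4}$. This tends to zero because $\Gamma+3\ell=O(\log T)$.
\end{proof}

\section{Conclusion}

\subsection{Discussions}
Our results concern the exact posterior in a Gaussian model with one lag and no deterministic
terms. They give no guarantee for EM approximations or for computing time. The exact threshold
is proved for independent non-zero rows, with $q\to\infty$ and $\log T=o(\log p)$. In
Theorem~\ref{dep}, choosing $\tau$ or $\zeta$ requires bounds on $K$ and $q$, and part (a) also
requires a bound on $m(\Pi)$. We do not claim that the dependence on $m$, or the rate in
part (b), is optimal.

\subsection{Contribution}
First, posterior rank consistency now holds under the VECM law for every rank, for sparsity up
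to order $T/\log(pT)$, and with unknown variances and correlated errors. Exact recovery is
stronger than the limit $\hat r/r\to1$ proposed by Yang and Shestopaloff (2023).

Secondly, the required signal is as small as possible in the regimes of Section 2.4. A single
hierarchical SSL prior, which knows neither the rank nor the sparsity, reaches the threshold
$T\log\frac1{1-\rho}=2q\log p$.

Lastly, the block rank and the spectral rank extend consistency to systems in which several
series adjust to the same equilibrium.

\appendix
\section{Technical appendix}

\subsection{Derivation of \eqref{p1} and \eqref{p2}}\label{prior}
For both priors, $\frac12(pT)^{-a-1}\le\bar\theta\le(pT)^{-2}$. Hence
\[
\delta\le\frac{2(\log\lambda_0+C\ell)}{\lambda_0}\le\frac{C\ell}{pT^7},
\]
and so $p\delta\le T^{-5}$. A draw from $\psi_0$ exceeds $\delta$ in absolute value with
probability
$e^{-\lambda_0\delta}\le\bar\theta\lambda_1/\{(1-\bar\theta)\lambda_0\}\le\bar\theta$.
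Therefore $\pi(|b_i|>\delta)\le2\bar\theta$. The same draw exceeds $T^{-5}/p$ with probability
at most $e^{-T^2}$. Union bounds over $i$ give \eqref{p1}.

Next, $\pi(U=\emptyset)=\mE(1-\theta)^p\ge1-p\bar\theta\ge\frac12$. For $|V|=k$,
\[
\pi(U=V)=\mE\,\theta^k(1-\theta)^{p-k},\qquad \pi(|U|\ge k)\le\frac{p^k}{k!}\,\mE\theta^k .
\]
This gives \eqref{p2} for the fixed prior. For the hierarchical prior, put $\mu=(pT)^{-1}$ and
$\nu=(pT)^a$, and write $(y)_k=y(y+1)\cdots(y+k-1)$. Then
\[
\pi(U=V)=\mE(1-\theta)^{p-k}\cdot\frac{(\mu)_k}{(\mu+\nu+p-k)_k}\ge\frac{\mu}{2(2\nu)^k},
\qquad \mE\theta^k=\frac{(\mu)_k}{(\mu+\nu)_k}\le\frac{k!}{\nu^k},
\]
and \eqref{p2} follows.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Abbasi-Yadkori, Y., P\'al, D. and Szepesv\'ari, C. (2011). Improved algorithms for linear
stochastic bandits. \emph{Advances in Neural Information Processing Systems} 24.
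\item Bai, J. (2004). Estimating cross-section common stochastic trends in nonstationary panel
data. \emph{Journal of Econometrics} 122.
\item Bykhovskaya, A. and Gorin, V. (2022). Cointegration in large VARs. \emph{Annals of
Statistics} 50.
\item Castillo, I. and van der Vaart, A. (2012). Needles and straw in a haystack: posterior
concentration for possibly sparse sequences. \emph{Annals of Statistics} 40.
\item Chen, H., Liao, C., Mei, Z. and Shi, Z. (2026). Cointegrated regressors: where folded
concave penalties go beyond LASSO. arXiv:2610.14617.
\item Cuff, P. (2013). Distributed channel synthesis. \emph{IEEE Transactions on Information
Theory} 59.
\item Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach
spaces. \emph{Handbook of the Geometry of Banach Spaces}, vol.~1.
\item Engle, R. and Granger, C. (1987). Co-integration and error correction: representation,
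estimation, and testing. \emph{Econometrica} 55.
\item Ghosh, S., Khare, K. and Michailidis, G. (2021). Strong selection consistency of Bayesian
vector autoregressive models based on a pseudo-likelihood approach. \emph{Annals of
Statistics} 49.
\item Gonzalo, J. and Pitarakis, J.-Y. (2025). Detecting sparse cointegration.
arXiv:2501.13839.
\item Johansen, S. (1991). Estimation and hypothesis testing of cointegration vectors in
Gaussian vector autoregressive models. \emph{Econometrica} 59.
\item Kyle, A. (1985). Continuous auctions and insider trading. \emph{Econometrica} 53.
\item Liang, C. and Schienle, M. (2019). Determination of vector error correction models in
high dimensions. \emph{Journal of Econometrics} 208.
\item Mei, Z. and Shi, Z. (2024). On LASSO for high dimensional predictive regression.
\emph{Journal of Econometrics} 242.
\item Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear
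regression. arXiv:1903.05046.
\item Ro\v{c}kov\'a, V. and George, E. (2018). The spike-and-slab LASSO. \emph{Journal of the
American Statistical Association} 113.
\item Simchowitz, M., Mania, H., Tu, S., Jordan, M. and Recht, B. (2018). Learning without
mixing: towards a sharp analysis of linear system identification. \emph{Conference on Learning
Theory}.
\item Yang, P. R. and Shestopaloff, A. Y. (2023). Bayesian analysis of high dimensional vector
error correction model. arXiv:2312.17061.
\item Zhang, R., Robinson, P. and Yao, Q. (2019). Identifying cointegration by eigenanalysis.
\emph{Journal of the American Statistical Association} 114.
\end{list}
\end{document}
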